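# A short proof of the characterization of integer-empty polytopes in the 0/1-cube with maximal Gomory–Chvátal rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pokutta and Schulz characterized the nonempty polytopes $P\subseteq[0,1]^n$ without integer points whose Gomory–Chvátal rank is $n$. These are exactly the ones that meet every edge of the cube, and they all have the same first closure. We give a short proof of their theorem, with all four of its equivalent conditions, directly from the definition of the closure. The proof applies to compact convex sets as well as to polytopes.

*Keywords:* Integer programming; Cutting planes; Gomory–Chvátal closure; Rank

## 1. Introduction

The cutting planes of Gomory [8] and Chvátal [3] strengthen a valid inequality with integer coefficients by rounding its right-hand side. The rank of a polytope counts how many rounds of such cuts are needed to reach its integer hull. For polytopes in $[0,1]^n$, Eisenbrand and Schulz [7] bounded the rank by $O(n^2\log n)$, and Rothvoß and Sanità [10] found examples of rank $\Omega(n^2)$. A recent preprint of Del Pia [6] announces a quadratic upper bound. If the polytope contains no integer point, then $n$ rounds suffice [2], and sometimes $n$ rounds are needed [4].

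Pokutta and Schulz [9, Theorem 3.12] determined when this last bound is attained. For a nonempty polytope $P\subseteq[0,1]^n$ without integer points, they showed that four conditions are equivalent: $P$ has rank $n$; its first closure is a certain fixed polytope $B_n$; it meets every edge of the cube; and its intersection with each $k$-dimensional face of the cube has rank $k$. Most of their work goes into passing from the edges to the first closure. They settle the planar case by a case analysis, transfer it to higher dimension through the theorem that the closure commutes with taking faces, and find the vertices of $B_n$ by a perturbation argument. We know of no other published proof of the full equivalence.

In this note, one estimate replaces these three steps. It compares an arbitrary cut with a single defining inequality of $B_n$, using only the edge in the direction of the cut's smallest absolute coefficient. Two short inductions then complete the proof. We need no planar case, no vertex description of $B_n$, and no description of its iterated closures. Nor do we use the theorem on faces or the polyhedrality of the closure.

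The closest earlier result to our estimate is due to Cornuéjols and Lee [5]. They consider the relaxation that keeps $\ell_1$-distance at least $\frac12$ from each infeasible vertex of the cube, and show that its first closure is obtained by raising $\frac12$ to $1$. As we recall it, their argument also uses the edges of the cube to reduce all cuts to those removing a single vertex, and that idea should be credited to them. The two inductions have known sources as well. The lower bound is the argument of Chvátal, Cook and Hartmann [4, Lemma 7.2], also used in [9, Lemma 3.1]. The upper bound merges the arguments of [2, Lemma 3] and [9, Theorem 3.7] into one induction, by means of face inequalities like those in [9, Theorem 3.3] and [1, Lemma 10]. Our contribution is the direct estimate and the resulting short proof. None of the cited results is assumed.

Section 2 fixes the notation. In Section 3, we compute the first closure (Section 3.1), bound the rank from below and from above (Sections 3.2 and 3.3), and deduce the characterization (Section 3.4).

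## 2. Preliminaries

Throughout, $n\ge1$. We call an affine function $f(x)=ax+b$ *integral* if $a\in\mathbb Z^n$ and $b\in\mathbb Z$. The *Gomory–Chvátal closure* of a compact convex set $P\subseteq\mathbb R^n$ is

$$P':=\{x\in\mathbb R^n \mid f(x)\ge1\text{ for every integral } f \text{ that is positive on } P\}.$$

This is the usual intersection of the cuts $ax\ge\lceil\min_{y\in P}ay\rceil$ with $a\in\mathbb Z^n$, because $ax+b$ is positive on $P$ exactly when $\lceil\min_{y\in P}ay\rceil\ge1-b$. Taking $f=0$ gives $\emptyset'=\emptyset$. A point outside $P$ can be strictly separated from $P$ by a hyperplane with an integer normal vector, so $P'\subseteq P$. In particular, $P'$ is again compact and convex.

Put $P^{(0)}:=P$ and $P^{(t+1)}:=(P^{(t)})'$, and write $P_I:=\operatorname{conv}(P\cap\mathbb Z^n)$. When $P_I=\emptyset$, the *rank* $\operatorname{rk}(P)$ is the least $t$ with $P^{(t)}=\emptyset$.

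The words *vertex*, *edge* and *face* refer to the cube $[0,1]^n$. A face $F$ is obtained by fixing the coordinates in some set $J_0$ to $0$ and those in a disjoint set $J_1$ to $1$. The remaining coordinates are *free*. The function

$$d_F(x):=\sum_{i\in J_0}x_i+\sum_{i\in J_1}(1-x_i)$$

is integral, and on the cube it equals the $\ell_1$-distance to $F$. Hence, for compact convex $P\subseteq[0,1]^n$, the definition of the closure gives

$$P\cap F=\emptyset\quad\Longrightarrow\quad d_F\ge1\ \text{ on } P'. \tag{1}$$

Deleting the fixed coordinates identifies a $k$-dimensional face $F$ with $[0,1]^k$. The restrictions to $F$ of the integral functions are exactly the integral functions of the free coordinates. Thus a compact convex subset of $F$ has the same closures, and the same rank, in $\mathbb R^n$ as in $\mathbb R^k$.

Finally, $C_k$ denotes the set of centers of the $k$-dimensional faces, that is, the points of $\{0,\frac12,1\}^n$ with exactly $k$ coordinates equal to $\frac12$.

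## 3. Integer-empty sets of rank $n$

In this section, $P$ is always a compact convex subset of $[0,1]^n$. The polytope that appears in the characterization is

$$B_n:=\{x\in[0,1]^n\mid d_v(x)\ge1\text{ for all } v\in\{0,1\}^n\}.$$

Each coordinate equal to $\frac12$ contributes $\frac12$ to every $d_v$, so $C_2\subseteq B_n$ for $n\ge2$.

### 3.1. The first closure

We begin with the main step.

**Lemma 3.1.** *If $P_I=\emptyset$ and $P$ meets every edge, then $P'=B_n$.*

**Proof.** Since $P$ contains no vertex, (1) gives $P'\subseteq B_n$.

For the reverse inclusion, let $f(x)=ax+b$ be integral and positive on $P$. Let $v$ be a vertex that minimizes $f$ over the cube, so that

$$f(x)=f(v)+\sum_{i=1}^n|a_i|\,|x_i-v_i|\qquad\text{for all } x\in[0,1]^n.$$

Choose $j$ with $|a_j|$ smallest. The edge through $v$ in direction $j$ contains a point $y\in P$, and $0<f(y)\le f(v)+|a_j|$. The right-hand side is an integer, so it is at least $1$. Therefore every $x\in B_n$ satisfies

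$$f(x)\ \ge\ f(v)+|a_j|\,d_v(x)\ \ge\ f(v)+|a_j|\ \ge\ 1 .$$

Hence $B_n\subseteq P'$. □

### 3.2. The lower bound

The next lemma, which comes from [4], shows that centers of faces survive a round of cuts.

**Lemma 3.2.** *If $C_k\subseteq P$ for some $k<n$, then $C_{k+1}\subseteq P'$.*

**Proof.** Let $p\in C_{k+1}$, and let $f(x)=ax+b$ be integral and positive on $P$. Whenever $p_i=\frac12$, changing $p_i$ to $0$ or to $1$ yields a point of $C_k\subseteq P$, so $f(p)>\frac12|a_i|$. If all these $a_i$ vanish, then $f(p)$ is a positive integer. Otherwise, $f(p)$ is a multiple of $\frac12$ that exceeds $\frac12$. In both cases $f(p)\ge1$. □

### 3.3. The upper bound

A single induction gives both the general bound on the rank and the saving of one round when an edge is missed.

**Lemma 3.3.** *Suppose that $P_I=\emptyset$, and let $G$ be a vertex or an edge with $P\cap G=\emptyset$. If $F\supseteq G$ is a face and $t=\dim F-\dim G$, then $P^{(t)}\cap F=\emptyset$.*

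**Proof.** We use induction on $\dim F$, for all $G$ at once. The case $F=G$ is the hypothesis. Otherwise, some coordinate $i$ is free in $F$ and fixed in $G$. Fixing it in the two possible ways gives opposite facets $H\supseteq G$ and $\bar H$ of $F$.

By induction, $P^{(t-1)}$ misses $H$, so $d_H\ge1$ on $P^{(t)}$ by (1). On $F$, the function $d_H$ equals $x_i$ or $1-x_i$, and it reaches $1$ only on $\bar H$. Thus $P^{(t)}\cap F\subseteq\bar H$.

Since $P$ misses every vertex of $\bar H$, induction also shows that $P^{(\dim\bar H)}$ misses $\bar H$. So does $P^{(t)}$, because $t\ge\dim F-1=\dim\bar H$. Hence $P^{(t)}\cap F=\emptyset$. □

Taking $F=[0,1]^n$, we obtain the following.

**Corollary 3.4.** *If $P_I=\emptyset$, then $\operatorname{rk}(P)\le n$. If, in addition, $P$ misses an edge, then $\operatorname{rk}(P)\le n-1$.*

### 3.4. The characterization

We can now prove the theorem of Pokutta and Schulz.

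**Theorem 3.5.** *Let $P\subseteq[0,1]^n$ be a polytope, or any compact convex set, with $P_I=\emptyset$. If $n=1$, assume that $P\ne\emptyset$. The following conditions are equivalent:*

(a) $\operatorname{rk}(P)=n$;

(b) $P'=B_n$;

(c) *$P$ meets every edge of $[0,1]^n$;*

(d) *$\operatorname{rk}(P\cap F)=k$ for every $k$ and every $k$-dimensional face $F$ of $[0,1]^n$.*

**Proof.** Corollary 3.4 shows that (a) implies (c), and Lemma 3.1 shows that (c) implies (b).

Assume (b). By Corollary 3.4, condition (a) follows once we know that $P^{(n-1)}\ne\emptyset$. For $n=1$, this is the assumption $P\neq\emptyset$. For $n\ge2$, we have $C_2\subseteq B_n=P'$, and $n-2$ applications of Lemma 3.2 give $(\frac12,\dots,\frac12)\in P^{(n-1)}$. Thus (a), (b) and (c) are equivalent in every dimension.

Next, assume (c), and let $F$ be a $k$-dimensional face. If $k=0$, then $P\cap F$ is empty and has rank $0$. If $k\ge1$, then $P\cap F$, viewed in $[0,1]^k$, contains no integer point and meets every edge. The implication from (c) to (a) in dimension $k$ gives $\operatorname{rk}(P\cap F)=k$, which proves (d). Finally, (a) is the case $F=[0,1]^n$ of (d). □

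The proviso for $n=1$ is tacit in [9] and cannot be dropped: $B_1=\emptyset$, so the empty subset of $[0,1]$ satisfies (b) but has rank $0$.

The estimate in Lemma 3.1 also applies when $P$ contains integer points. If the minimizing vertex $v$ lies in $P$, then $f(v)\ge1$, and so $f\ge1$ on the whole cube. If it does not, the estimate uses only the inequality $d_v\ge1$. Together with (1), this shows that every compact convex set $P\subseteq[0,1]^n$ meeting all edges satisfies

$$P'=\{x\in[0,1]^n\mid d_v(x)\ge1\text{ for all } v\in\{0,1\}^n\setminus P\}.$$

This includes the description of the first closure in [5] mentioned in the introduction.
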